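\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,parskip}
\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\s}{\subseteq}
\newcommand{\im}{\operatorname{im}}

\title{The price of pivoting: How close to optimal can splitting compress the models of a 2-CNF?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
{\bf Abstract. }{\sl Suppose a satisfiable 2-CNF has at most $N$ variables and its modelset is a disjoint union of at most $N$ subcubes (012-rows). Given only the formula, we compute a decomposition into disjoint subcubes in time $N^{O(\log N/\log\log N)}$, by repeatedly splitting on a variable. Among methods that split on variables this exponent is best possible up to a constant factor. The lower bound holds already for the anticliques of a graph, and it persists when the final rows may use Wild's (a,b)- and (a,c)-wildcards.}
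\end{quote}

\section{Introduction}

Our terminology for Boolean functions follows [CH] and [W]. A {\it 2-CNF} $F$ in $w$ variables is a conjunction of distinct clauses with at most two literals each, and $Mod(F)\s\{0,1\}^w$ is its set of models. A {\it 012-row}, or just {\it row}, is a subcube of $\{0,1\}^w$, written with the symbol 2 at its free positions.

Take $F=(\ol{x}_1\vee\ol{x}_2)\wedge(\ol{x}_2\vee\ol{x}_3)$. Sorting the models by the value of $x_2$ gives two rows, whereas starting with $x_1$ gives three:
$$Mod(F)=(2,0,2)\uplus(0,1,0)=(1,0,2)\uplus(0,0,2)\uplus(0,1,0).$$
In general, start with $Mod(F)\ne\es$ and keep cutting a current set into two nonempty parts according to the value of some variable, the {\it pivot}. If all final parts are rows, we call the record of this process a {\it splitting tree}. Pivots may be chosen separately at each node. Put
\begin{align*}
R(F)&:=\text{the least number of disjoint rows whose union is }Mod(F),\\
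T(F)&:=\text{the least number of leaves of a splitting tree for }F.
\end{align*}
Then $R(F)\le T(F)$. Up to a factor $w+1$, the number $T(F)$ is the decision tree size of $F$.

Feder [F] lists the models of a 2-CNF one by one. Wild's algorithm {\tt All-Independent-Ideals} (A-I-I) [W] delivers them in disjoint rows, in time $O(w^3)$ per row. That guarantee refers to the number of rows which A-I-I happens to produce, and the experiments in [W, Sec.3] show that this number need not be the minimum. Whenever A-I-I replaces a partial row by two, these are separated by the value of one variable. So its output consists of the leaves of a splitting tree, whichever Horn renaming and shelling are used. The same goes for Pivotal Decomposition and for the paths of a binary decision diagram [W, 7.1 and 7.2].

How close to $R(F)$ can such methods get? We determine the worst case. Let $\tau(N)$ be the maximum of $T(F)$ over all satisfiable 2-CNFs with $w\le N$ and $R(F)\le N$. Then
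\begin{equation}
\tau(N)=N^{\Theta(\log N/\log\log N)},
\end{equation}
and a deterministic algorithm, which is not told $R(F)$, finds a splitting tree in time $N^{O(\log N/\log\log N)}$.

The halving argument of Ehrenfeucht and Haussler [EH] yields $\tau(N)\le N^{O(\log N)}$. We know of no better earlier upper bound, and of no earlier superpolynomial lower bound for 2-CNFs. The halving argument also applies to overlapping rows, and for those it is sharp (6.1). Thus any improvement has to use disjointness.

Section 2 collects basic facts. Section 3 proves the lower bound in (1) by means of a graph on permutations. Section 4 contains the main graph-theoretic step, from which Section 5 derives the algorithm. Two supplements follow in Section 6, and related work is discussed in Section 7. Unmarked logarithms have base 2.

\section{Rows, graphs and induced matchings}

{\bf 2.1} Intersecting all rows with a literal $\ell$ shows that $R(F\wedge\ell)\le R(F)$.

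{\bf Lemma 1:} {\it Let $\ell,\ell'$ be literals of different variables such that no model of $F$ satisfies both. Then $R(F\wedge\ell)+R(F\wedge\ell')\le R(F)$.}

{\it Proof.} A row with a member satisfying $\ell$ and a member satisfying $\ell'$ has a member satisfying both. So each row of an optimal partition contributes to at most one of the two restricted partitions. $\square$

{\bf 2.2} We identify a graph $G$ with the 2-CNF that has a clause $\ol{x}_u\vee\ol{x}_v$ for each edge $uv$. Its models are the {\it anticliques} (independent sets) of $G$. A row is now an interval $[P,Q]=\{S:P\s S\s Q\}$, and we call the elements of $P$ its {\it ones}. Since $P\in[P,Q]$, disjoint rows have different sets of ones.

Let $\Gamma(B)$ be the set of vertices with a neighbor in $B$. For a vertex set $A$ we write $R(A)$ for $R(G[A])$, and $M(A)$ for the number of maximal anticliques of $G[A]$. The largest size of an induced matching in $G[A]$ is $\im(A)$. Splitting on $v\in A$ leads to $A\setminus\{v\}$ for the value 0, and for the value 1 to
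$$A/v:=A\setminus(\{v\}\cup\Gamma(v)).$$
Exactly $M(A/v)$ maximal anticliques of $G[A]$ contain $v$. Both $R$ and $M$ are monotone under inclusion. Moreover $M(A)\le R(A)$, because the only maximal anticlique in a row $[P,Q]$ of anticliques can be $Q$. A partition for $A$ restricts to one for $B\s A$: keep the rows with $P\s B$ and replace $Q$ by $Q\cap B$.

{\bf Lemma 2:} {\it If the anticliques of $G$ are partitioned into rows with at most $u$ ones each, then $\im(G)\le5u$.}

{\it Proof.} Restrict the partition to an induced matching with $k$ edges. At least $2^k$ rows remain, and their sets of ones are different anticliques of size at most $u$. Hence
$$2^k\le\sum_{i\le u}\binom ki2^i\le4^u\sum_i\binom ki2^{-i}=4^u(3/2)^k.$$
Now use $(4/3)^5>4$. $\square$

{\bf 2.3} The {\it $s$-fold blow-up} of $G$ replaces each vertex by $s$ pairwise nonadjacent {\it twins}, and each edge by a complete bipartite graph. A {\it transversal} consists of one twin of each vertex, so it induces a copy of $G$. A uniformly random transversal contains a given set of $j$ vertices with probability at most $s^{-j}$.

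\section{A graph that defeats every choice of pivots}

{\bf 3.1} The vertices of the graph $H_n$ are the permutations $v=v_1v_2\ldots v_n$ of $n$ letters. The last letter $v_n$ is the {\it color} of $v$. If $v$ and $v'$ first differ at position $p$, then they are adjacent iff
$$\{v_p,v_n\}\cap\{v'_p,v'_n\}=\es.$$
For instance, in $H_4$ each of $1342$ and $1432$ is adjacent to each of $3124$ and $3214$. So $H_4$ contains a 4-cycle.

Let $K_a$ be the set of vertices of color $a$, and let the {\it block} $A_\sigma$ be the set of vertices with prefix $\sigma$. Three properties are immediate.
\begin{itemize}
\item[(H1)] Each $K_a$ is an anticlique.
\item[(H2)] $A_\sigma$ induces a copy of $H_{n-|\sigma|}$ on the letters outside $\sigma$, with colors preserved.
\item[(H3)] If $|\sigma|\le n-2$ and $v\in A_\sigma$ has color $a$, then $A_{\sigma a}\s A_\sigma/v$.
\end{itemize}
By (H3) a splitting tree can be forced to set many pivots to 1 in succession. An unrestricted partition, on the other hand, needs only boundedly many ones per row.

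{\bf 3.2 Lemma 3:} {\it The anticliques of $H_n$ can be partitioned into rows with at most 14 ones each.}

{\it Proof. Step 1: at most three colors.} The empty anticlique is a row by itself. Fix a set $D$ of one, two or three colors. We partition the anticliques whose set of colors is exactly $D$.

For $v\in K_a$ and $b\ne a$ put $J_b(v):=A_\sigma$, where $\sigma$ is the part of $v$ that precedes the letter $b$. This is an interval in the lexicographic order. For $v\in K_a$ and $v'\in K_b$ we claim:
\begin{equation}
v,v'\text{ are adjacent}\iff J_b(v)\cap J_a(v')=\es.
\end{equation}
Indeed, let $v,v'$ first differ at position $p$. Their common prefix contains neither $a$ nor $b$, and they are adjacent iff $v_p\ne b$ and $v'_p\ne a$. In that case both defining prefixes include position $p$, so the intervals are disjoint. If $v_p=b$, both intervals contain $v'$. If $v'_p=a$, both contain $v$.

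For each ordered pair $(a,b)$ of distinct colors in $D$, fix two linear orders on $K_a$. The first is by increasing right end of $J_b(v)$, the second by decreasing left end, with ties broken arbitrarily. In addition, order $K_D:=\bigcup_{a\in D}K_a$ lexicographically, and also in reverse. This makes at most $12+2$ orders. The {\it signature} of a set with color set $D$ is the list of its first elements in these orders.

Take the signature of an anticlique. Let $P$ be its set of entries; it is an anticlique with color set $D$. Let $Q$ be the set of vertices of $K_D$ that do not strictly precede the relevant entry in any of the orders. The sets with this signature form exactly the row $[P,Q]$.

It remains to see that $Q$ is an anticlique. Suppose $v\in Q\cap K_a$ is adjacent to $v'\in K_b$, where $b\in D$. By (2), the interval $J_a(v')$ lies entirely to the right or to the left of $J_b(v)$. Then it also lies to that side of $J_b(u)$ for one of the two entries $u$ belonging to $(a,b)$. So $v'$ is adjacent to $u\in P\cap K_a$. Applying this twice turns an edge within $Q$ into an edge within $P$, which is impossible.

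Note that the last two entries of the signature decide whether all vertices of the set have the same first letter.

{\it Step 2: at least three colors.} We partition the anticliques with at least three colors by induction on $n$. For $n\le2$ there are none. For each letter $i$ let
$${\cal F}_i:=\{S'\cup S'':\ S'\s A_i\text{ is an anticlique with at least three colors},\ S''\s K_i\}.$$
By (H1) and (H3) these sets are anticliques. By (H2) and induction the sets $S'$ are partitioned into rows $[P,Q]$ with $|P|\le14$. Hence the rows $[P,Q\cup K_i]$ partition ${\cal F}_i$.

Give each vertex $v$ the {\it label} $\{v_1,v_n\}$. For a member of ${\cal F}_i$ the intersection of all labels is $\{i\}$, so the families ${\cal F}_i$ are disjoint. The labels of any anticlique $S$ intersect pairwise. If $S$ has at least four colors, then its labels cover at least four letters, and therefore they have a common letter $i$. This means $S\s A_i\cup K_i$, whence $S\in{\cal F}_i$.

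Finally, the color $i$ does not occur in $A_i$. So an anticlique with exactly three colors lies in some ${\cal F}_i$ iff all its vertices have the same first letter. The remaining three-colored anticliques are thus a union of rows from Step 1. This completes the induction.

Adding the rows of Step 1 for at most two colors proves the lemma. $\square$

{\bf 3.3} The wildcards of [W, 6.1] are
$$(a,b,\ldots,b):=(1,1,\ldots,1)\uplus(0,2,\ldots,2),\qquad(a,c,\ldots,c):=(1,0,\ldots,0)\uplus(0,2,\ldots,2).$$
A {\it wildcard row} is a product of symbols $0,1,2$ and of such wildcards, placed on disjoint sets of positions.

{\bf Theorem 1:} {\it For each $n\ge4$ there is a graph $G$ with $w=(n!)^2$ vertices such that
$$R(G)\le(w+1)^{14}\qquad\text{and}\qquad T(G)\ge w^{(n-3)/2}.$$
The lower bound also holds for splitting trees whose leaves may be wildcard rows.}

{\it Proof.} Let $G$ be the $s$-fold blow-up of $H_n$, where $s=n!$. Take a row $[P,Q]$ from Lemma 3 and consider the anticliques of $G$ that project into it. Sort them according to which twin of each $v\in P$ is the first one present. Each class is a row with $|P|\le14$ ones. As disjoint rows have different sets of ones, $R(G)\le(w+1)^{14}$.

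At a node of a splitting tree, call a vertex {\it undecided} if it has not been a pivot and is not adjacent to a pivot of value 1. These are exactly the nonconstant positions of the set of models at that node. In a wildcard row, two nonconstant positions exclude each other only if they are the $a$ and a $c$ of one wildcard. So at a leaf the undecided vertices induce a forest of stars.

Choose a random transversal and identify it with $H_n$. Walk down from the root while maintaining a prefix $\sigma$, which is initially empty. If $|\sigma|\le n-4$ and the pivot lies in the block $A_\sigma$ of the transversal, take the branch 1 and append the color of the pivot to $\sigma$. Otherwise take the branch 0.

As long as $|\sigma|\le n-4$, all of $A_\sigma$ is undecided by (H3). It contains a 4-cycle by (H2), so we are not at a leaf. Hence the walk ends at a leaf whose path has exactly $n-3$ pivots of value 1, all in the transversal. By 2.3 any fixed leaf is reached with probability at most $s^{-(n-3)}$. So there are at least $s^{n-3}$ leaves. $\square$

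Given a large $N$, choose $n$ maximal with $(w+1)^{14}\le N$. Then $\log w=\Theta(\log N)$ and $n=\Theta(\log N/\log\log N)$. This is the lower bound in (1).

\section{Deep graphs without large induced matchings}

{\bf 4.1} The following notion captures what (H3) did for us. A vertex set $A$ is {\it $(t,0)$-deep} if $G[A]$ has a matching with $t$ edges, induced or not. It is {\it $(t,d+1)$-deep} if it has a nonempty subset $C$, called a {\it core}, such that $C/v$ is $(t,d)$-deep for all $v\in C$.

Deepness passes to supersets and to smaller values of $d$. A core is as deep as the set for which it was chosen. We abbreviate $(1,d)$-deep to {\it $d$-deep}.

A graph consisting of $d+1$ disjoint edges is $d$-deep and has only $2^{d+1}$ maximal anticliques. We will show that a $d$-deep graph with small induced matchings needs far more of them.

Throughout this section, fix integers $k\ge1$ and $m\ge2$ and a graph $G$ with $\im(G)\le k$. Put
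$$\alpha:=\frac1{2m},\qquad\Lambda:=\frac8{\alpha^2},\qquad r:=\lceil2km^2\ln m\rceil.$$
Call $A$ {\it heavy} if $M(A/v)\ge M(A)/m$ for all $v\in A$. If $I,J$ are independent, uniformly random maximal anticliques of a heavy set $A$, then
\begin{equation}
\Pr(x\in I\text{ and }y\in J)\ge m^{-2}\qquad\text{for all }x,y\in A.
\end{equation}

{\bf Lemma 4:} {\it Let $A$ be heavy, let $\nu$ be a measure on $A$, let $\es\ne B\s A$, and let $U\s A\cap\Gamma(B)$. Then some $y\in B$ satisfies $\nu(U\cap\Gamma(y))\ge\nu(U)/(km^2)$.}

{\it Proof.} Choose a neighbor $y(v)\in B$ for each $v\in U$. By (3) there are anticliques $I,J$ such that $U':=\{v\in U\cap I:y(v)\in J\}$ has measure at least $\nu(U)/m^2$. Take a minimal $Y\s B\cap J$ with $U'\s\Gamma(Y)$. Each $y\in Y$ has a neighbor in $U'$ that is adjacent to no other member of $Y$. These edges form an induced matching, so $|Y|\le k$. The claim follows by averaging over $Y$. $\square$

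{\bf 4.2} A {\it tower of height 0} is an oriented edge $(x,y)$, with vertices $x$ and $y$. A {\it tower of height $j+1$} is a probability distribution on finitely many towers of height $j$, its {\it branches}. Its vertices are those of its branches, and we demand:
\begin{center}
each vertex has, with probability at least $\alpha$, no neighbor in the random branch.
\end{center}
Choosing random branches down to height 0 gives a probability measure $\mu$ on oriented edges.

{\bf Lemma 5:} {\it A tower whose vertices lie in a heavy set has height at most $4m(k+1)\ln\Lambda$.}

{\it Proof.} We show that for every tower of height $j$, and all anticliques $X,Y$ with $\im(X\cup Y)\le i$,
\begin{equation}
\mu(X\times Y)\le\Lambda^i(1-\alpha/2)^j.
\end{equation}
This suffices. Indeed, (3) provides anticliques with $\mu(X\times Y)\ge m^{-2}\ge1/\Lambda$, and then $1\le\Lambda^{k+1}e^{-j/(4m)}$.

Inequality (4) is trivial if $i=0$ or $j=0$, and we induct on $i+j$. Put $p:=\mu(X\times Y)$ and $q:=\Lambda^i(1-\alpha/2)^{j-1}$. Assume that $p>(1-\alpha/2)q$. Let $\lambda$ be $\mu$ conditioned on $X\times Y$. For edges $e=(x_e,y_e)$ and $f=(x_f,y_f)$ in its support, write $e\to f$ if $x_e$ is not adjacent to $y_f$. Let $O(e):=\{f:e\to f\}$.

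Edges $f\notin O(e)$ arise only from branches in which $x_e$ has a neighbor. By induction each branch gives $X\times Y$ measure at most $q$. Therefore
$$1-\lambda(O(e))\le\frac{(1-\alpha)q}{p}\le\frac{1-\alpha}{1-\alpha/2}\le1-\frac\alpha2.$$
Fix $e$ so that $\delta:=\lambda(O(e))\ge\alpha/2$ is minimal, and draw $f,g$ independently from $\lambda$. The event $e\to f\to g$ has probability at least $\delta^2$. By symmetry, the event that $f,g\in O(e)$ and $f\to g$ and $g\not\to f$ has probability at most $\delta^2/2$. So with probability at least $\delta^2/2\ge1/\Lambda$ we have
\begin{equation}
e\to f\to g,\quad\text{and moreover}\quad e\not\to g\ \text{ or }\ g\to f.
\end{equation}
Fix $g$ such that the edges $f$ satisfying (5) have $\lambda$-measure at least $1/\Lambda$. Put $y:=y_g$. Put $x:=x_e$ if $e\not\to g$, and $x:=x_g$ otherwise. In both cases $xy$ is an edge, and all those $f$ lie in $X'\times Y'$, where
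$$X':=X\setminus\Gamma(y),\qquad Y':=Y\setminus\Gamma(x).$$
Since $x\in X$ and $y\in Y$, no vertex of $X'\cup Y'$ is adjacent to $x$ or $y$. In particular none of them equals $x$ or $y$. Hence $\im(X'\cup Y')\le i-1$, and induction gives
$$p/\Lambda\le\mu(X'\times Y')\le\Lambda^{i-1}(1-\alpha/2)^j.$$
This contradicts the assumption on $p$. $\square$

{\bf 4.3} At the expense of $2r$ units of depth, we can either discard most maximal anticliques or build one level of a tower.

{\bf Lemma 6:} {\it Let $A$ be heavy and $d$-deep, where $d\ge2r$. Call a subset of $A$ large if it is $(d-2r)$-deep. At least one of the following holds.
\begin{itemize}
\item[(i)] Some large $B$ has $M(B)\le m^{-r}M(A)$.
\item[(ii)] There are $C\s A$ and a probability distribution on the large subsets of $C$ such that each $v\in C$ has, with probability at least $\alpha$, no neighbor in the random subset.
\end{itemize}}

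{\it Proof.} Suppose (ii) fails. By the minimax theorem each large set $C$ carries a probability measure $\nu_C$ with
\begin{equation}
\nu_C(C\setminus\Gamma(B))<\alpha\qquad\text{for all large }B\s C.
\end{equation}
We construct random sets $A=A_0\supseteq A_1\supseteq\cdots\supseteq A_{2r}$ such that $A_j$ is $(d-j)$-deep. In step $j$ take a core $C_j$ of $A_{j-1}$ by a fixed rule, choose $v_j\in C_j$, and put $A_j:=C_j/v_j$. All sets $A_j$ and $C_j$ are large. Write $U_j:=A\setminus\Gamma(\{v_1,\ldots,v_j\})$.

For $j\le r$, draw $v_j$ from $\nu_j:=\nu_{C_j}$. Then put $\nu:=(\nu_1+\cdots+\nu_r)/r$. For $j>r$, choose $v_j\in C_j$ so that $\nu(U_j)$ is minimal.

If $j>r$, then $C_j$ is a large subset of each of $C_1,\ldots,C_r$. So (6) yields $\nu(A\setminus\Gamma(C_j))<\alpha$. As long as $\nu(U_{j-1})\ge2\alpha=1/m$, at least half of the measure of $U_{j-1}$ therefore lies in $\Gamma(C_j)$, and Lemma 4 gives
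$$\nu(U_j)\le\Big(1-\frac1{2km^2}\Big)\nu(U_{j-1}).$$
By the choice of $r$ we always end with $\nu(U_{2r})\le1/m$.

Each maximal anticlique of $A_{2r}$, together with $v_1,\ldots,v_{2r}$, extends to a maximal anticlique $I$ of $A$. Different ones have different extensions, and each such $I$ lies in $U_{2r}$. Thus $M(A_{2r})$ is at most the number of maximal anticliques $I$ of $A$ for which the event
$$E_I:\qquad v_1,\ldots,v_r\in I\quad\text{and}\quad\nu(I)\le1/m$$
occurs. For fixed $I$ consider
$$Z:=\prod_{j=1}^r\frac{{\bf1}[v_j\in I]}{\nu_j(I)}\qquad(\text{with }0/0:=0).$$
Given the earlier steps, each factor has expectation at most 1, so ${\mathbb E}Z\le1$. On $E_I$ the inequality of arithmetic and geometric means gives $Z\ge\nu(I)^{-r}\ge m^r$. Hence $\Pr(E_I)\le m^{-r}$. Summing over $I$ yields ${\mathbb E}\,M(A_{2r})\le m^{-r}M(A)$, and (i) follows. $\square$

{\bf 4.4 Theorem 2:} {\it Let $G$ be a $d$-deep graph with $\im(G)\le k$. Then for every integer $m\ge2$,
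$$d\le2\log_mM(G)+O(k^2m^3\log^2m),$$
with an absolute implied constant.}

{\it Proof.} We show by induction on $d$: if $A$ is $d$-deep and $d\ge2rj+2\log_mM(A)$, then $A$ contains a tower of height $j$, which for $j\ge1$ lies in a heavy set.

For $j=0$ any edge will do. Let $j\ge1$, so that $d\ge2r$, and replace $A$ by a core. If $A$ is not heavy, then some $A/v$ is $(d-1)$-deep with $M(A/v)<M(A)/m$, and induction applies to it. Otherwise use Lemma 6. In case (i) induction applies to $B$, with $d-2r$ and the same $j$. In case (ii) each large set contains a tower of height $j-1$ by induction. With the distribution from (ii), these are the branches of a tower of height $j$ in the heavy set $A$.

By Lemma 5 the conclusion is false for $j=\lfloor4m(k+1)\ln\Lambda\rfloor+1$. For this $j$ we thus have $d<2rj+2\log_mM(G)$, and $rj=O(k^2m^3\log^2m)$. $\square$

\section{The algorithm}

{\bf 5.1} Let $N=2^L$, with an integer $L\ge4$, be a guess for an upper bound on $w$ and $R(F)$. Put
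$$m:=\lceil L^{1/8}\rceil,\qquad d:=\lceil3\log_mN\rceil,\qquad p:=2^{-\lceil2L/m^2\rceil},\qquad t:=p^{-2}L^2.$$
Then $d=\Theta(L/\log L)$ and $m\log t=O(L^{7/8})$. The next lemma is where disjointness is used.

{\bf Lemma 7:} {\it If $N$ is sufficiently large, then no graph $G$ with at most $N$ vertices and $R(G)\le N$ is $(t,d)$-deep.}

{\it Proof.} Suppose $G$ is $(t,d)$-deep. Unfold the definition, fixing a core at each stage. After $d$ stages we have at most $N^d$ {\it bottom sets}, each containing a matching with $t$ edges. Also fix a partition of the anticliques into at most $N$ rows.

Form $S$ by keeping each vertex independently with probability $p$. The probability that some bottom set has no edge within $S$ is at most $N^d(1-p^2)^t\le2^{Ld}e^{-L^2}=o(1)$. The probability that $S$ contains all ones of some row with more than $m^2$ ones is at most $Np^{m^2}\le1/N$. Fix $S$ for which neither happens.

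Working upwards from the bottom sets we see that $S$ is $d$-deep. Indeed, for each chosen core $C$ the set $C\cap S$ is nonempty, and $(C\cap S)/v=(C/v)\cap S$ for $v\in C\cap S$. Further, $M(S)\le N$, and $\im(S)\le5m^2$ by Lemma 2. So Theorem 2 gives
$$3\log_mN\le d\le2\log_mN+O(m^7\log^2m).$$
This is false for large $N$, because $m^7\log^2m=o(L/\log L)$. $\square$

We now describe three procedures. Each either returns a correct splitting tree or reports failure.

{\bf 5.2 Graphs with a small vertex cover.} Suppose a set $V_0$ of at most $2t$ vertices meets all edges. The procedure ${\tt Cover}(A,b)$ has a real {\it budget} $b$ and fails at once if $b<1$. Otherwise it repeats the following while $G[A]$ has an edge $xy$, where $x\in V_0$.
\begin{itemize}
\item[(C1)] Call ${\tt Cover}(A/y,\,b/m)$. On success split on $y$, use the returned tree for the branch 1, and continue the loop with $A\setminus\{y\}$.
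\item[(C2)] If that call fails, call ${\tt Cover}(A/x,\,(1-1/m)b)$. On success split on $x$ in the same way. Otherwise fail.
\end{itemize}
When no edge is left, the remaining models form one row.

The procedure succeeds whenever $R(A)\le b$. For, by induction on the recursion, two failures in one round would give $R(A/y)+R(A/x)>b$, contrary to Lemma 1.

Let $\gamma(b)$ be the largest total number of calls caused by a call with budget $b$. Then $\gamma(b)=1$ for $b<1$, and otherwise
\begin{equation}
\gamma(b)\le1+2N\,\gamma(b/m)+2t\,\gamma((1-1/m)b).
\end{equation}
Put $\kappa:=\max\{\log_m(8N),\ m\ln(8t)\}=O(L/\log L)$. Both $2Nm^{-\kappa}$ and $2t(1-1/m)^\kappa$ are at most $1/4$. So induction gives $\gamma(b)\le(mb)^\kappa$ for all $b\ge1/m$.

{\bf 5.3 Arbitrary graphs.} The procedure ${\tt Peel}(A,0)$ finds a maximal matching of $G[A]$ greedily. If it has at least $t$ edges, the procedure fails. Otherwise its endpoints serve as $V_0$, and the result of ${\tt Cover}(A,N)$ is returned.

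For $j\ge1$, the procedure ${\tt Peel}(A,j)$ repeats the following while $A\ne\es$. It calls ${\tt Peel}(A/v,j-1)$ for all $v\in A$. If all these calls fail, it fails. Otherwise it splits on a successful $v$ and continues with $A\setminus\{v\}$. When $A=\es$, one row remains.

If $R(A)\le N$ and $A$ is not $(t,j)$-deep, then ${\tt Peel}(A,j)$ succeeds. For $j=0$ this follows from 5.2. For $j\ge1$, a round in which all calls fail would by induction exhibit a core. Each call makes at most $N^2$ direct calls, so ${\tt Peel}(A,d)$ takes time $N^{2d+O(1)}(mN)^\kappa$.

{\bf 5.4 Arbitrary 2-CNFs.} Let $F$ be satisfiable. A variable is {\it constant} if it has the same value in all models. A nonconstant variable $z$ is a {\it hinge} if there are literals $\ell_1,\ell_0$ of nonconstant variables other than $z$ such that
$$\ell_1\to z\qquad\text{and}\qquad\ell_0\to\ol z$$
hold in all models. Constants and hinges are found by polynomially many 2-SAT tests.

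Suppose there is no hinge. Then each nonconstant variable has a literal that is implied by no literal of another nonconstant variable. Switch variables so that this literal is the positive one. Every clause on two different nonconstant variables is now negative. Every other clause is a tautology or contains a constantly true literal. So, apart from its constant positions, $F$ has become a graph $G$ with $R(G)=R(F)$.

The procedure ${\tt Split}(F,b)$ fails if $b<1$. Otherwise it repeats the following while $F$ has a hinge $z$, with literals $\ell_1,\ell_0$ as above.
\begin{itemize}
\item[(S1)] Call ${\tt Split}(F\wedge\ell_i,\,b/m)$ for $i=0,1$. If the call for some $\ell_i$ succeeds, split on its variable and continue the loop with $F\wedge\ol{\ell_i}$.
\item[(S2)] If both calls fail, call {\tt Split} on $F\wedge z$ and on $F\wedge\ol z$, each with budget $(1-1/m)b$. If both succeed, finish the tree by splitting on $z$. Otherwise fail.
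\end{itemize}
If no hinge is left, it finishes by applying ${\tt Peel}(\cdot,d)$ to the resulting graph.

Let $N$ be sufficiently large, $w\le N$, and $R(F)\le b\le N$. Then {\tt Split} succeeds, again by induction on the recursion. Indeed, if both calls in (S1) fail, then $R(F\wedge\ell_i)>b/m$ for $i=0,1$. Lemma 1, applied to $(\ell_1,\ol z)$ and to $(\ell_0,z)$, shows that both budgets in (S2) suffice. The call to {\tt Peel} succeeds by Lemma 7.

{\bf Theorem 3:} {\it There is a deterministic algorithm which, given a satisfiable 2-CNF $F$ in $w$ variables, computes a splitting tree for $F$ in time $N^{O(\log N/\log\log N)}$, where $N=\max\{w,R(F),16\}$. In particular it writes $Mod(F)$ as a disjoint union of at most that many 012-rows.}

{\it Proof.} A call of {\tt Split} makes at most $2w$ direct calls of type (S1) and two of type (S2). So the total number of its calls obeys (7). For any guess $N=2^L\ge w$, correct or not, ${\tt Split}(F,N)$ therefore stops within time
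$$N^{2d+O(1)}(mN)^{2\kappa}=N^{O(L/\log L)}.$$
Start with the least admissible guess and double it until the procedure succeeds. The last guess is $O(\max\{w,R(F)\})$. $\square$

Theorems 1 and 3 together prove (1). The result is asymptotic, and we make no claim about practical running times.

\section{Two supplements}

{\bf 6.1} Theorem 3 becomes false if $R(F)$ is replaced by the least number of possibly overlapping rows that cover $Mod(F)$. Let $G$ be the $2^k$-fold blow-up of $k$ disjoint edges. It has $N=2k\cdot2^k$ vertices, and its anticliques are covered by $2^k$ rows, one for each maximal anticlique.

Now take any partition into rows. By Lemma 2 each transversal contains all ones of some row with at least $k/5$ ones. By 2.3 such a row serves at most a fraction $2^{-k^2/5}$ of the transversals. Hence
$$T(G)\ge R(G)\ge2^{k^2/5}=N^{\Omega(\log N)}.$$

{\bf 6.2} B\i y\i ko\u glu and Civan [BC] define the {\it theta-number} of a graph by $\theta(A)=0$ if $G[A]$ has no edge, and otherwise by
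$$\theta(A)=\min_v\max\{\theta(A\setminus\{v\}),\ \theta(A/v)+1\},$$
where $v$ ranges over the non-isolated vertices of $G[A]$. It is monotone in $A$ [BC, Prop.2], and isolated vertices do not affect it.

By induction, $A$ is $d$-deep iff $\theta(A)\ge d+1$. For $d\ge1$, a core has theta-number at least $d+1$ by the recursion. Conversely, a minimal subset of theta-number at least $d+1$ is a core. So Theorem 2 is a bound on the theta-number.

For graphs with $w$ vertices, [BC] proves $\theta(G)\le2\sqrt{w\cdot\im(G)}$, and $\theta(G)\le2\log w$ when $\im(G)=1$. We obtain the following.

{\bf Corollary:} {\it For fixed $k$, all graphs with $w$ vertices and $\im(G)\le k$ satisfy $\theta(G)=O(\log w/\log\log w)$. For $k\ge70$ this order of growth is attained.}

{\it Proof.} Such graphs have $O(w^{2k})$ maximal anticliques [BY]. Apply Theorem 2 with $m=\lceil(\log w)^{1/4}\rceil$. For the second claim, $H_n$ has $n!$ vertices and is $(n-4)$-deep by (H2) and (H3), while $\im(H_n)\le70$ by Lemmas 2 and 3. $\square$

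\section{Related work and open questions}

{\bf 7.1} By [EH], a function in $w$ variables with a DNF and a CNF of total size $S$ has a decision tree of size $w^{O(\log^2S)}$. Jukna, Razborov, Savick\'y and Wegener [JRSW] showed that size $2^{\Omega(\log^2S)}$ can be necessary. For a 2-CNF the idea of [EH] is simple. Take a clause on two nonconstant variables and split on the one whose falsifying value halves $R$, which exists by Lemma 1. This gives the bound $T(F)\le(w+1)^{\log R(F)}$ mentioned in Section 1.

For general Boolean functions, Ambainis, Kokainis and Kothari [AKK] separate decision tree depth almost quadratically from the codimension of subcube partitions. Filmus et al.\ [FHRSV] derive from this a quasi-polynomial separation in size between hitting formulas and tree-like resolution. Neither result concerns the modelsets of 2-CNFs. For the related task of listing maximal cliques, Kobayashi and Kurita [KK] show that the standard pivot rule of the Bron--Kerbosch algorithm is not output-polynomial. Theorem 1 is about partitioning all anticliques, and it applies to every pivot rule.

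{\bf 7.2} Several tools used above are borrowed. Blowing up variables and then restricting at random is a standard way to turn depth into size. Trying all pivots with a reduced budget goes back to [EH] and to Beame and Pitassi [BP]. Trading a rare literal against a balanced variable, with exponent $\log N/\log\log N$ as the outcome, is familiar from Fredman and Khachiyan [FK]. A private-neighbor argument like the one in Lemma 4 appears in [ALXZ]. To our knowledge the graphs $H_n$ and Theorem 2 are new.

{\bf 7.3} Theorem 1 restricts only methods that split on variables. It does not apply, for example, to the blocking-clause strategy of [W, 7.3]. We do not know whether some algorithm partitions the modelset of every 2-CNF into rows in time polynomial in $w$ and $R(F)$. Nor do we know whether the lower bound in (1) is attained by the ideals of posets alone.

\section{References}

\begin{enumerate}
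\item[\bf AKK] A. Ambainis, M. Kokainis, R. Kothari, Nearly optimal separations between communication (or query) complexity and partitions, Proc. Computational Complexity Conference 2016.
\item[\bf ALXZ] J. Ai, H. Liu, Z. Xu, Q. Zhou, Piercing independent sets in graphs without large induced matching, arXiv:2403.19737.
\item[\bf BC] T. B\i y\i ko\u glu, Y. Civan, Bounding the collapsibility number of simplicial complexes and graphs, arXiv:2201.13046.
\item[\bf BP] P. Beame, T. Pitassi, Simplified and improved resolution lower bounds, Proc. FOCS 1996, 274-282.
\item[\bf BY] E. Balas, C.S. Yu, On graphs with polynomially solvable maximum-weight clique problem, Networks 19 (1989) 247-253.
\item[\bf CH] Y. Crama, P.L. Hammer, Boolean Functions, Cambridge University Press 2011.
\item[\bf EH] A. Ehrenfeucht, D. Haussler, Learning decision trees from random examples, Information and Computation 82 (1989) 231-246.
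\item[\bf F] T. Feder, Network flow and 2-satisfiability, Algorithmica 11 (1994) 291-319.
\item[\bf FHRSV] Y. Filmus, E.A. Hirsch, A. Riazanov, A. Smal, M. Vinyals, Proving unsatisfiability with hitting formulas, arXiv:2302.06241.
\item[\bf FK] M.L. Fredman, L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, Journal of Algorithms 21 (1996) 618-628.
\item[\bf JRSW] S. Jukna, A. Razborov, P. Savick\'y, I. Wegener, On P versus NP $\cap$ co-NP for decision trees and read-once branching programs, Computational Complexity 8 (1999) 357-370.
\item[\bf KK] Y. Kobayashi, K. Kurita, On the output-sensitive complexity of Bron--Kerbosch algorithms, arXiv:2612.18083.
\item[\bf W] M. Wild, Compression with wildcards: All models of a Boolean 2-CNF, arXiv:1208.2559.
\end{enumerate}

\end{document}
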